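# The Universality of Weighted Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost by restricting an on-line learner to weighted voting over fixed functions, with the update rule of Littlestone and Warmuth. For any deterministic prediction algorithm on a finite domain, there is a weighted pool of binary functions on which the unmodified Weighted Majority Algorithm does almost as well. If the given algorithm makes at most $d$ mistakes on a target, the vote makes $O(d\log d+\eta)$ mistakes on any sequence with $\eta$ anomalies with respect to that target. One pool serves for all targets and all $\eta$. If pool members may abstain, the noise-free bound $d$ is matched exactly.

We then answer the question of Littlestone and Warmuth on hierarchies of masters. Any learner with mistake bound $M$ and circuit size $s$ can be replaced by a network of $O(Ms)$ Weighted Majority nodes, trained by their local rule, that makes at most $2M$ mistakes. Even a tree of masters can be exponentially smaller than any pool with which a single master succeeds.

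## 1 Introduction

In each trial of on-line prediction, a learner sees an instance, predicts a binary label, and is told the correct one. Its cost is the number of mistakes. For a deterministic algorithm $A$ and a function $f$, let $M_A(f)$ be the largest number of mistakes that $A$ makes on a sequence consistent with $f$. A trial whose label disagrees with $f$ is an *anomaly* with respect to $f$.

Littlestone and Warmuth [LW94] introduced the following master algorithm. We apply it only to pools of fixed functions, so that all learning is done by the master.

**Weighted Majority Algorithm (WM):** *Every pool member has a positive initial weight. The master predicts the label supported by the greater weight. After a mistake, it multiplies the weight of every member that was wrong by a fixed $\beta$, where $0<\beta<1$. After a correct prediction it changes nothing.*

With a target class $F$ as its pool, WM makes $O(\log|F|+\eta)$ mistakes on a sequence with $\eta$ anomalies. The best noise-free bound of any algorithm is the Littlestone dimension $opt(F)$, which can stay constant while $\log|F|$ grows. In one case Littlestone and Warmuth close this gap completely. If the class is shattered by its domain, suitable initial weights and $\beta=0$ let WM match any algorithm on every target at once [LW94, Corollary 7.1]. Such a class has at most $\log_2|X|$ members, where $X$ is the domain. In their conclusion they also propose networks of masters, and ask whether a tree of masters can do anything better than a single one.

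Both points concern whether weighted voting suffices for on-line learning in general. We prove the following, for every fixed $\beta$.

1. If pool members may abstain, a single master matches any algorithm $A$ exactly: it makes at most $M_A(f)$ mistakes on every target $f$.
2. With binary pool members, WM makes $O((d+1)\log(d+2)+\eta)$ mistakes, where $d=M_A(f)$, simultaneously for all $f$ and $\eta$. The constant is absolute.
3. A network of WM nodes whose leaves are literals and constants simulates any efficient learner. It has polynomial size, and its mistake bound is twice that of the learner.
4. There is a class that a tree of polynomial size learns with four mistakes, while a single master needs an exponentially large pool to have any finite mistake bound.

Thus a hierarchy can save at most a logarithmic factor in noise-free mistakes over a single master with an unrestricted pool. In size it can save an exponential factor, and networks are as powerful as arbitrary efficient learners.

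Section 2 proves the first result by linear algebra. For binary pools the same approach meets a constraint, which we overcome in Section 3 by constructing weights of both signs that look like probabilities on every small set of instances. Section 4 converts these into positive weights and treats anomalies. Sections 5 and 6, which are independent of Sections 2 to 4, deal with networks and trees.

Near-optimal bounds in the presence of anomalies are known for other algorithms [AL99, BPS09, FHMM23]. These maintain version spaces, or vote over experts that are themselves learners. Hanneke, Livni and Moran [HLM21] obtain $O(opt(F))$ mistakes with votes of members of $F$, but a separate algorithm selects the voters. Fixed priority orders, which correspond to rapidly decreasing weights, appear in [Zha26], with bounds at least exponential in $opt(F)$. Ryabko [Rya18] proves a universality theorem for Bayesian sequence prediction under logarithmic loss.

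The rank in Section 3 is related to the irreducibility of [GGKM21], and more closely to the rank and small witness sets of Moran and Yan [MY26]. Locally consistent distributions are familiar from the hierarchy of Sherali and Adams [SA90]. The closest precedent for Section 5 is the theorem of Abbe and Sandon [AS20] that stochastic gradient descent on a suitably initialized neural network can emulate efficient learning from random examples. In our setting the examples are adversarial, and the only training signal is whether a node lies on a path of wrong predictions. We borrow two-rail coding with spacer phases from asynchronous circuit design.

**Notations and assumptions:** The domain $X$ is finite. A *sample* $S$ is a partial function from $X$ to the labels, and $|S|$ is the size of its domain. We write $S+(x,y)$ for its extension to a new instance $x$. The members of $F$ that extend $S$ form the class $F_S$. We put $opt(\emptyset)=-1$. For nonempty $F$ and any $x$, at least one of the two classes $F_{(x,y)}$ has a smaller value of $opt$ than $F$ has [Lit88]. Our upper bounds hold however ties are broken.

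## 2 Pools That May Abstain

In this section pool members take values in $\{0,\frac12,1\}$. The master is the version WMG of [LW94, Section 5]. It compares the weighted average prediction with $\frac12$. After a mistake on the example $(x,y)$, it multiplies the weight of member $h$ by $\beta^{|h(x)-y|}$.

**Lemma 2.1:** *Let $U$ be any real function on samples. The pool $\{0,\frac12,1\}^X$ has positive initial weights with the following property. After one update on each example of a sample $S$, WMG predicts $S(x)$ for $x\in\operatorname{dom}S$. For any other $x$ it predicts a label $y$ that maximizes $U(S+(x,y))$.*

**Proof.** The functions $1$, $\beta^v$ and $\beta^{1-v}$ of $v\in\{0,\frac12,1\}$ are linearly independent, since $\beta\neq1$ and $1+\beta\ne2\sqrt\beta$. Hence the $3^{|X|}$ products
$$e_S(h)=\prod_{x\in\operatorname{dom}S}\beta^{|h(x)-S(x)|}$$
are linearly independent. Choose $\varphi$ so that $\sum_h\varphi(h)e_S(h)=U(S)$ for every $S$. Give $h$ the initial weight $1+\epsilon\varphi(h)$, which is positive for small $\epsilon>0$.

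For the three allowed values of $v$ we have $\beta^{1-v}-\beta^v=2(1-\beta)(v-\frac12)$. The prediction at $x$ is therefore determined by the sign of
$$\sum_h(1+\epsilon\varphi(h))\,e_S(h)\,\bigl(\beta^{1-h(x)}-\beta^{h(x)}\bigr).$$
If $x\notin\operatorname{dom}S$, the part not involving $\epsilon$ vanishes by symmetry. What remains is $\epsilon\,[U(S+(x,1))-U(S+(x,0))]$. If $x\in\operatorname{dom}S$, the part not involving $\epsilon$ strictly favors $S(x)$. There are finitely many pairs $(S,x)$, so one small $\epsilon$ works for all of them. $\square$

**Theorem 2.1:** *For every deterministic algorithm $A$ there are positive initial weights on $\{0,\frac12,1\}^X$ such that, for every binary function $f$, WMG makes at most $M_A(f)$ mistakes on any sequence consistent with $f$.*

**Proof.** We may assume that $A$ answers repeated instances from memory and otherwise ignores them. This increases no $M_A(f)$ and makes all of them finite.

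Let the *slack* of $S$ be the largest integer $k$ for which some deterministic algorithm $B$ has $M_B(f)\le M_A(f)-k$ for every $f$ extending $S$. The slack is nonnegative, and it is at most $M_A(f)$ for each such $f$. Suppose that $B$ predicts $p$ when its first instance is $x\notin\operatorname{dom}S$. The continuation of $B$ after the label $1-p$ shows that $S+(x,1-p)$ has slack at least $k+1$.

Apply Lemma 2.1 with $U$ equal to minus the slack. On a consistent sequence, every mistake occurs at a new instance, and its label gives the larger of the two possible slacks. So each mistake raises the slack by at least one. $\square$

## 3 Signed Weights for a Target Class

With a binary pool, the weight consistent with $S$ is the sum of the weights consistent with its two extensions to $x$. We can no longer prescribe an arbitrary potential. In this section we construct one that satisfies this constraint.

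For a real function $\nu$ on the binary functions on $X$, let $\nu[S]$ be the sum of $\nu(g)$ over all $g$ that extend $S$.

**Theorem 3.1:** *Let $F$ be nonempty with $opt(F)\le d$, and let $m\ge1$. There is a real function $\nu$ with $\nu[\emptyset]=1$ such that every sample $S$ with $|S|\le m$ has $\nu[S]\ge0$. If in addition $F_S\ne\emptyset$, then*
$$\nu[S]\ \ge\ \tfrac14\bigl(4m+4(2d+1)^2\bigr)^{-2d}.$$

Thus $\nu$ induces a probability distribution on the labelings of any $m$ instances, although its individual values may be negative. The corresponding condition with nonnegative values is tied to learning with pure differential privacy [AMSY24], whose cost is not bounded in terms of $opt(F)$ [FX15].

We first need a version of $opt$ whose value is always certified by a few examples. Put $k=2d+1$. Call $S$ *dead* if it has a subsample $C$ with $|C|\le k$ and $F_C=\emptyset$. The *rank* $r(S)$ is $-1$ if $S$ is dead, and otherwise
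$$r(S)=\min\{\,2\,opt(F_C)+|C|\ :\ C\subseteq S,\ |C|\le2d\,\}.$$
Total functions are samples, so they have ranks too. All ranks are at most $2d$, and members of $F$ have nonnegative rank.

**Lemma 3.1:**

1. *Extending a sample does not increase its rank.*
2. *Every sample has a subsample of the same rank and of size at most $k$.*
3. *If $r(S)\ge0$ and $x\notin\operatorname{dom}S$, then $r(S+(x,y))<r(S)$ for some label $y$.*

**Proof.** Part 1 is immediate. For Part 2, take a subsample showing that $S$ is dead, or else one that attains the minimum.

For Part 3, let $C$ attain the minimum, and choose $y$ with $opt(F_{C+(x,y)})<opt(F_C)$. If $S+(x,y)$ is dead we are done. Otherwise $F_{C+(x,y)}$ is nonempty, so $opt(F_C)\ge1$ and $|C|\le2d-2$. Then $C+(x,y)$ is admissible in the minimum for $S+(x,y)$, and its value is at most $r(S)-2+1$. $\square$

**Proof of Theorem 3.1.** For each total function $g$, fix a subsample $C_g$ as in Part 2 of the lemma. If $r(g)\ge0$, then adding an example of $g$ to $C_g$ leaves the rank unchanged, by Part 1. Parts 3 and 1 then give:

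$(*)$ Every extension of $C_g$ that disagrees with $g$ has rank less than $r(g)$.

Let $t=4(m+k^2)$. We construct $\nu$ without normalization. Put $\nu(g)=0$ if $g$ is dead. For the other functions, in order of increasing rank, choose $\nu(g)$ so that
$$\nu[C_g]=t^{r(g)}.$$
This is possible because, by $(*)$, all other terms of the sum have already been chosen.

We prove the following by induction on $\ell=-1,0,\dots,2d$.

*Claim.* If $r(S)\le\ell$ and $|S|\le m+(2d-\ell)k$, then $0\le\nu[S]\le2t^\ell$. If moreover some total extension of $S$ is not dead, then $\nu[S]\ge\frac12$.

For $\ell=-1$, all extensions are dead and $\nu[S]=0$. Let $\ell\ge0$. By induction we may assume that $r(S)=\ell$. By Part 3, we can extend $S$ to a total function $g$ such that adding to $S$ any example that disagrees with $g$ lowers the rank.

Classify the extensions of $S$ by their first disagreement with $C_g$, in a fixed order of the instances. This gives
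$$\nu[S]=\nu[S\cup C_g]+\sum_i\nu[S_i],\tag{3.1}$$
with at most $k$ samples $S_i$. Each has rank less than $\ell$ and size at most $|S|+k$, so the induction hypothesis applies to it.

Suppose first that $r(g)<\ell$. Then the induction hypothesis also applies to $S\cup C_g$. Hence $0\le\nu[S]\le2(k+1)t^{\ell-1}\le2t^\ell$. Any total extension of $S$ that is not dead extends one of the samples on the right of (3.1), which then contributes at least $\frac12$.

Suppose next that $r(g)=\ell$. Classifying the extensions of $C_g$ by their first disagreement with $S$ gives
$$t^\ell=\nu[C_g]=\nu[S\cup C_g]+\sum_j\nu[T_j],\tag{3.2}$$
with at most $|S|$ samples $T_j$. Each has size at most $|S|+k$, and has rank less than $\ell$ by $(*)$. Both sums in (3.1) and (3.2) have at most $t/4$ terms, each in $[0,2t^{\ell-1}]$. Subtracting, we obtain $|\nu[S]-t^\ell|\le t^\ell/2$. This proves the claim.

The case $\ell=2d$ covers all samples of size at most $m$. It also gives $\frac12\le\nu[\emptyset]\le2t^{2d}$. Dividing by $\nu[\emptyset]$ completes the proof. $\square$

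## 4 Pools of Binary Functions

We now prove the main result for a single master. In this section labels are written as $\pm1$.

**Theorem 4.1:** *There is an absolute constant $c$ with the following property. For every finite domain, every deterministic algorithm $A$, and every $0<\beta<1$, the pool of all binary functions has positive initial weights such that WM makes at most*
$$c\,\bigl((d+1)\log_2(d+2)+\eta\bigr)$$
*mistakes on every sequence that has at most $\eta$ anomalies with respect to a function $f$ with $M_A(f)=d<\infty$. The weights do not depend on $f$, $d$ or $\eta$.*

As in Section 2, the weights will be a small perturbation of equal weights. The equal weights cancel on new instances, so the perturbation decides the vote there. It may therefore have either sign.

**Lemma 4.1:** *Given real numbers $c_I$ for $I\subseteq X$, put*
$$U(S)=\sum_{I\subseteq\operatorname{dom}S}c_I\prod_{x\in I}S(x).$$
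*There are positive initial weights for which the state of WM is described by a sample $S$, initially empty, that evolves as follows. A mistake outside $\operatorname{dom}S$ inserts the example into $S$ and does not increase $U(S)$. At $x\in\operatorname{dom}S$ the prediction is $S(x)$, and a mistake deletes $x$ from $S$.*

**Proof.** Let $\lambda=(1-\beta)/(1+\beta)$. Up to a factor common to the pool, an update on $(x,y)$ multiplies the weight of $h$ by $1+\lambda yh(x)$. Take
$$w(h)=1+\epsilon\sum_Ic_I\lambda^{-|I|}\prod_{x\in I}h(x),\qquad w_S(h)=w(h)\prod_{x\in\operatorname{dom}S}\bigl(1+\lambda S(x)h(x)\bigr).$$
The initial weights $w$ are positive for small $\epsilon>0$. State $S$ means that the weights are proportional to $w_S$.

Averaging uniformly over $h$ gives $\mathbf E\,w_S(h)=1+\epsilon U(S)$. The vote at $x$ is the sign of $v=\mathbf E\,w_S(h)h(x)$. If $x\notin\operatorname{dom}S$, then
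$$\epsilon U(S+(x,y))=\epsilon U(S)+\lambda yv,$$
and a mistake implies $yv\le0$.

If $x\in\operatorname{dom}S$, then $v=\lambda S(x)+O(\epsilon)$, so for small $\epsilon$ the prediction is $S(x)$. After a mistake there, the two factors belonging to $x$ multiply to the constant $1-\lambda^2$. $\square$

**Proof of Theorem 4.1.** For each finite value $d$ taken by $M_A$, the class $\{f:M_A(f)\le d\}$ has $opt$ at most $d$. For each $m\in\{16,16^2,\dots\}$, apply Theorem 3.1 to these finitely many classes. Average the results with coefficients proportional to $2^{-d-1}$, and call the average $\nu_m$. On any set of at most $m$ instances it induces a probability distribution. Under this distribution, the restriction of a function $f$ with $M_A(f)=d$ has probability at least
$$\pi(d,m)=2^{-d-3}\bigl(4m+4(2d+1)^2\bigr)^{-2d}.$$

Define $V_m$, and its coefficients $c_I^{(m)}$, by
$$V_m(S)=\sum_g\nu_m(g)\prod_{x\in\operatorname{dom}S}\bigl(1+\tfrac12S(x)g(x)\bigr)=\sum_{I\subseteq\operatorname{dom}S}c^{(m)}_I\prod_{x\in I}S(x).$$
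For $|I|\le m$ we have $|c_I^{(m)}|\le2^{-|I|}$. For $|S|\le m$, the value $V_m(S)$ is an expectation of a product of factors equal to $\frac12$ or $\frac32$. Therefore deleting an example from $S$ at most doubles it. If $S$ also disagrees with $f$ at most $\eta$ times, then
$$\pi(d,m)\,3^{-\eta}(3/2)^{|S|}\le V_m(S)\le(3/2)^{|S|}.\tag{4.1}$$

We splice these potentials together by degree. Let $c_I=c_I^{(m)}$, where $m$ is the least member of $\{16,16^2,\dots\}$ with $m\ge|I|$. Use the weights that Lemma 4.1 provides for the resulting $U$.

Now fix $f$, $d$, $\eta$ and the sequence of trials. Each deletion is paired with an earlier insertion of the same instance with the opposite label. One trial of each pair is an anomaly, so there are at most $\eta$ deletions. The state also never disagrees with $f$ more than $\eta$ times.

Let $a$ be the least member of $\{16,16^2,\dots\}$ such that
$$2^a\ge4\cdot3^\eta/\pi(d,16a).$$
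Then $a\ge\eta$ and $a=O((d+1)\log(d+2)+\eta)$. Write $V=V_{16a}$. On sets of size at most $16a$, the coefficients of $U$ and $V$ differ only when $|I|\le a$. So a state $S$ of size $n\le16a$ satisfies
$$|U(S)-V(S)|\le2\sum_{j\le a}\binom nj2^{-j}\le2\cdot5^a\sum_j\binom nj10^{-j}=2\cdot5^a(11/10)^n.$$
By (4.1), it also satisfies $V(S)\ge4\cdot2^{-a}(3/2)^n$. Since $(15/11)^8>10$, we obtain
$$\tfrac12V(S)\le U(S)\le\tfrac32V(S)\qquad\text{whenever }8a\le|S|\le16a.$$
Within this range of sizes, a deletion multiplies $U$ by at most $6$. An insertion does not increase it.

Suppose that the state reaches size $16a$. Consider the first such time, and the last earlier time at which its size was $8a$. Comparing the values of $U$ at these two times gives
$$2\cdot2^{-a}(3/2)^{16a}\ \le\ 6^a\cdot\tfrac32\,(3/2)^{8a}.$$
This is impossible, because $(3/2)^8>12$. The number of mistakes is the final size of the state plus twice the number of deletions. It is therefore less than $16a+2\eta$. $\square$

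Taking $A$ to be an optimal algorithm for a class gives the following.

**Corollary 4.1:** *Every class $F$ on a finite domain has a weighted pool of binary functions on which WM makes $O((d+1)\log(d+2)+\eta)$ mistakes, where $d=opt(F)$ and $\eta$ is the least number of anomalies with respect to a member of $F$.*

For $|F|>1$, every deterministic algorithm can be forced to make $d+2\eta$ mistakes [LW94, Theorem 8.1]. The corollary is thus optimal up to a logarithmic factor in the first term and a constant factor in the second.

## 5 Networks

The pools used so far are very large. We now show that connecting many masters removes this cost.

**Weighted Majority network:** *The network is a rooted acyclic graph with positive weights on its edges. Each leaf is a fixed function, and each other node outputs the weighted majority of its children. The output of the root is the prediction. After a mistake, a node is called blamed if some path from the root to it consists entirely of nodes with wrong outputs. Each blamed node multiplies by $\beta$, once, the weights of its edges to wrong children.*

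For trees this is the rule proposed in [LW94, Section 9]. All nodes use the same $\beta$, and no weight is exempt from updating.

Let $X=\{0,1\}^n$. A *circuit learner* has a state $\sigma$, which is a bit string, and a Boolean circuit. From $\sigma$ and $x$, the circuit computes a prediction and a new state, which is adopted only if the prediction is wrong. The size $s$ counts inputs, outputs and gates of fan-in at most two. Changing state only on mistakes loses nothing on a family of sequences that is closed under taking subsequences, since any learner can discard the trials that it gets right. The sequences with at most $\eta$ anomalies with respect to a class form such a family.

**Theorem 5.1:** *Let $0<\beta<1$. Suppose that a circuit learner of size $s$ makes at most $M\ge1$ mistakes on each sequence in a family closed under taking subsequences. Then there is a network with $O(Ms)$ nodes and edges, whose leaves are literals and constants, that makes at most $2M$ mistakes on each sequence in the family.*

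The difficulty is that updates damage whatever they reach. A gate that is blamed may cease to compute its function, and a stored bit can be erased by being used. We therefore provide a fresh copy of the circuit for each mistake of the learner, and shield it until it is needed. After each such mistake the network predicts the last label until it errs again. During this interval all gates of the next copy agree, so the second update passes through them harmlessly.

We need only consider the first $2M$ updates. Let $\delta=(1-\beta)\beta^{2M}/2$. We use three kinds of parts.

**Gates.** The node $[a,b;z]$ has children $a,b,z$ with initial weights $1,1,\delta$. It is *intact* if it has been blamed only in trials where $a$ and $b$ agreed. Its first two weights are then equal and exceed the third, so it outputs the ordinary majority of $a,b,z$. In particular $[a,b;0]$ computes AND, and $[a,b;1]$ computes OR.

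**Switches.** The node $\langle a,b\rangle_j$ has children $a,b$ with initial weights $1$ and $\beta^{j-1}(1+\beta)/2$. Blame has no effect on their ratio when the children agree. The switch copies $a$ until it has been blamed $j$ times with disagreeing children. It is then *thrown*, and copies $b$ until the next such blame.

**Taps.** We may give a node additional edges, called taps, of total initial weight $\delta^2$. They transmit blame, but they never affect the output of an intact gate.

For $b\in\{0,1\}$, let $Z_b$ be a child of the root with an edge of weight $1$ to the constant $b$. Its other edges are taps. It always outputs $b$, so it is blamed exactly at the mistakes with label $1-b$.

**The stages.** There is one stage for each $j=0,\dots,M$. Stage $j$ has the following components.

1. *Clocks.* For $j\ge1$, put
$$U=\langle\langle0,1\rangle_j,1\rangle_j,\qquad D=\langle\langle1,0\rangle_j,0\rangle_j.$$
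Node $Z_0$ taps $U$, and $Z_1$ taps $D$. For $j=0$ use the constants $U=1$ and $D=0$.

2. *Register.* A *rail* is a bit of the learner's state or its complement. For $j\ge1$, each rail has two *cells*,
$$c^0=\langle[U,0;D],[U,D;1]\rangle_j,\qquad c^1=\langle D,U\rangle_j.$$
The value of the rail is the gate $[c^0,c^1;1]$. For $j=0$ the rails are constants describing the initial state.

3. *Circuit.* Each literal or constant $\ell$ enters through a gate $[U,D;\ell]$. From these gates and the rails, we compute every wire of the learner's circuit and its complement, using AND and OR gates and De Morgan's laws. All these gates, including the entry gates and rails, are called *circuit nodes*.

4. *Outlets.* For a circuit node $z$, put
$$O^0(z)=[U,0;[D,z;1]],\qquad O^1(z)=[D,1;[U,z;0]].$$
If $p$ is the prediction wire, then $O^0(p)$ and $O^1(p)$ are children of the root, each with weight $W_j$.

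5. *Writing outlets.* For $j<M$, take any rail of the new state. Let $z$ and $\bar z$ be the circuit nodes computing it and its complement. Node $Z_0$ taps a new outlet $O^0(\bar z)$, which taps the cell $c^0$ of that rail in stage $j+1$. Likewise $Z_1$ taps a new outlet $O^1(z)$, which taps $c^1$.

Inner gates and switches in these expressions have no other parents. The root gives weight $1$ to each $Z_b$. We take $W_j=(3/\delta)^{j+1}$, so that
$$(1-\beta)\beta^{2M}W_j>2+2\sum_{i<j}W_i.\tag{5.1}$$
The network is acyclic and has size $O(Ms)$.

*Phase $t$* is the period in which exactly $t$ mistakes have been made. It includes the trial of the next mistake. Phases $0,\dots,2j-2$ are *early* for stage $j$. In the next two lemmas we assume that, among the mistakes made so far, those numbered $2i-1$ and $2i$ have opposite labels. We call this the *pairing condition*, and verify it inductively afterwards.

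**Lemma 5.1:** *Let $1\le j\le M$, and let $y$ be the label of mistake $2j-1$. Stage $j$ behaves as follows.*

| | Early phases | Phase $2j-1$ | Phase $2j$ |
|---|---|---|---|
| $U,\ D$ | $0,\ 1$ | $y,\ y$ | $1,\ 0$ |
| children of $c^b$ | $b,\ 1-b$ | $y,\ y$ | $0,\ 1$ |
| $c^b$ | $b$ | $y$ | $1$ exactly if thrown |
| circuit nodes | never blamed | $y$ | intact |
| $O^b(z)$ | $b$ | $y$ | $z$, if intact |

*In phase $2j$, the outlet $O^y(p)$ and all writing outlets of the stage are intact.*

**Proof.** While $U$ outputs $0$, both of its switches are blamed at every mistake with label $1$. Both are thrown at the $j$th such mistake. One further blame can return the inner switch to $0$. It leaves the outer switch thrown, because the children of the outer switch agree in that trial. By pairing, at most one further mistake occurs before phase $2j$. The argument for $D$ is symmetric. This proves the first row.

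In early phases the gate $[U,0;D]$ has equal first children, so it outputs $0$ and stays intact. A cell that outputs $b$ can be blamed only by the label $1-b$, and the $j$th such mistake cannot precede mistake $2j-1$. So every cell copies its first child throughout the early phases. In particular $[U,D;1]$ disagrees with its only parent then, and is not blamed.

In phase $2j-1$ both of these gates output $y$. The gate $[U,D;1]$ stays intact, and outputs $1$ in phase $2j$. The gate $[U,0;D]$ can be damaged only if $y=1$, and the damage favors its constant $0$. In either case it outputs $0$ in phase $2j$. This proves the second and third rows.

In early phases the outer gate of $O^b(z)$ has both of its first two children equal to $b$, while the inner gate outputs $1-b$. So the outer gate stays intact and the inner gate is not blamed. Every path from the root to a circuit node passes through such an inner gate. Hence no circuit node is blamed.

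In phase $2j-1$ the clocks and cells all output $y$. So do all circuit nodes and outlets. The circuit nodes and the inner gates of outlets have equal first children, and stay intact. The same is true of the outer gate of any $O^y$. A writing outlet $O^{1-y}$ disagrees with its only parent $Z_{1-y}$, so it is not blamed. Finally, when $U=1$ and $D=0$, an intact outlet copies $z$. $\square$

Let $\sigma_0$ be the initial state of the learner. Let $\sigma_{j+1}$ be the new state that its circuit computes from $\sigma_j$ and the instance of the network's mistake $2j+1$.

**Lemma 5.2:** *In phase $2j$ the rails of stage $j$ describe $\sigma_j$. Its circuit nodes therefore compute the learner's circuit on $\sigma_j$ and the current instance.*

**Proof.** This holds for $j=0$, when all gates are intact. Assume it for some $j<M$, and consider a cell $c^b$ of stage $j+1$. Through phase $2j$ it outputs $b$, its children disagree, and it can be blamed only through its writing outlet.

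Exactly $j$ mistakes with label $1-b$ precede phase $2j$. By Lemma 5.1, the writing outlet outputs $b$ at each of them. (If one of them ends phase $2j-1$, then $y=b$.) So the cell enters phase $2j$ one blame short of being thrown.

Suppose that the mistake ending phase $2j$ has label $1-b$. The cell $c^{1-b}$ is right and is not blamed. The cell $c^b$ is blamed exactly when its writing outlet outputs $b$. By the choice of $z$ and $\bar z$, this happens exactly when the rail has value $1$ in $\sigma_{j+1}$.

In phase $2j+1$ the children of each cell agree, so further blame has no effect. In phase $2j+2$ a cell outputs $1$ exactly if it was thrown. The OR of the two cells is therefore the correct value. $\square$

**Proof of Theorem 5.1.** We determine the output of the root by induction on the phase. The analysis of each phase uses the pairing condition only for earlier mistakes.

Consider phase $2j-1$, where $1\le j\le M$, and let $y$ be the last label. Both prediction outlets of stage $j$ output $y$. In each later stage the two outlets have so far output the constants $0$ and $1$, and the one that outputs $y$ has been penalized once less. By (5.1), the earlier stages and the nodes $Z_b$ cannot overturn this vote. So the root outputs $y$. The next mistake has label $1-y$, which maintains the pairing condition.

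Now consider phase $2j$, where $0\le j\le M$. The outlets of each later stage have equal weights and cancel. If $j=0$, both outlets of stage $0$ give the learner's prediction. If $j\ge1$, then $O^y(p)$ has weight $\beta^jW_j$ and $O^{1-y}(p)$ has weight $\beta^{j+1}W_j$. The heavier one is intact, and by (5.1) it decides the vote. By Lemma 5.2, the root predicts as the learner does in state $\sigma_j$.

If the network made $2M+1$ mistakes, its odd-numbered mistakes would form a subsequence on which the learner errs $M+1$ times. This contradicts the hypothesis. $\square$

**Corollary 5.1:** *Every family of classes that can be learned with polynomially many mistakes in polynomial time per trial can be learned with polynomially many mistakes by Weighted Majority networks of polynomial size over literals and constants.*

For example, Gaussian elimination learns parities of $n$ variables with at most $n$ mistakes. A network of polynomial size therefore learns them with at most $2n$. For fixed rational $\beta$, all weights in the construction have polynomially many bits.

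## 6 Trees

The cells of Section 5 are written along one path and read along another. A tree does not allow this. We show that trees still have an exponential advantage over a single master.

Let $q=2^n$, and identify the plane $GF(q)^2$ linearly with $\{0,1\}^{2n}$. Let $L_n$ be the class of indicator functions of non-vertical lines. A *feature* is a bit $x_k$, a sum $x_k\oplus x_l$ of two distinct bits, or the complement of one of these.

**Theorem 6.1:** *Let $0<\beta<1$.*

1. *There is a Weighted Majority tree of size polynomial in $n$, with features and constants at its leaves, that makes at most four mistakes on any sequence consistent with a member of $L_n$.*
2. *Suppose that a master predicts by a weighted vote of $N$ fixed functions, with ties going to a fixed label, and may change its weights arbitrarily between trials. If it has a finite mistake bound for $L_n$, then $N\ge2^{n/2}-1$.*

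**Proof of 1.** We use the gates and switches of Section 5 with $M=2$. Every occurrence of a part is a separate copy. Write $T_j=\langle0,1\rangle_j$.

We build two subtrees $P_1$ and $P_2$. The subtree $P_j$ is a formula of AND and OR gates, each of whose inputs has the form $[0,T_j;R]$. We call $R$ a *recorder*. Until $P_j$ has been blamed $j$ times, all gates and inputs of the formula output $0$. They are blamed together and stay intact. A recorder is blamed on these occasions exactly when it outputs $0$. Afterwards, and until it is blamed again, $P_j$ evaluates its formula on the outputs of the recorders.

Let $a$ be the first instance at which the subtree is blamed and, for $P_2$, let $b$ be the second. Call these the stored points. We use two kinds of recorders for a feature $\phi$.

- The recorder $[\phi,T_i;1]$ is blamed only when its first two children are $0$. It therefore outputs $1$ exactly when $\phi(x)=1$ or $\phi$ vanishes on at least $i$ stored points. The AND of this recorder and the one for the complement of $\phi$ tests whether $x$ agrees on $\phi$ with at least $i$ stored points.
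- The recorder $[0,T_1;\phi]$ copies $\phi$ after its first blame. It is blamed again exactly if $\phi(b)=0$. In that case it becomes constantly $1$, since $\beta-\beta^2>\delta$. The AND of this recorder and the one for the complement of $\phi$ tests whether $\phi(x)=\phi(b)$.

Using the first kind, let $P_1$ test whether $x=a$.

For $P_2$ we also need tests of disagreement, built without negation. Let $e(\phi)$ be the test $\phi(x)=\phi(b)$. For $x\ne b$ we have
$$x_k\ne b_k\iff\bigwedge_{l\ne k}\bigl(e(x_l)\vee e(x_k\oplus x_l)\bigr).\tag{6.1}$$
Indeed, if bit $k$ differs, then each other bit either agrees or differs along with it. If bit $k$ agrees, then any differing bit $l$ violates the right side.

For $x\ne b$, we thus have monotone formulas for all bits of $x\oplus b$ and their complements, and hence for disagreement with $b$ on any feature. Now $x$ agrees with $a$ on $\phi$ exactly if it agrees with both stored points, or if it agrees with at least one and disagrees with $b$. Applying (6.1) with $a$ in place of $b$, we obtain the bits of $x\oplus a$ and their complements whenever $x\notin\{a,b\}$.

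Write $x-a=(u_1,u_2)$ and $x-b=(v_1,v_2)$. The three points are collinear exactly if $u_1v_2=u_2v_1$. This is a system of $n$ quadratic equations over $GF(2)$ in the available bits. It has a formula of polynomial size, which is monotone in those bits and their complements. Let $P_2$ be the OR of this formula and the tests $x=b$ and $x=a$. The first of these tests is always correct, and the second is correct for $x\ne b$. So if $a\ne b$, the subtree $P_2$ computes the line through them.

Choose $\gamma$ with $\max(1,3\beta)<\gamma<3$. The root has children $P_1$, $P_2$, the constant $1$, and $\langle1,0\rangle_2$, with weights $1$, $2$, $\gamma/2$ and $\gamma/2$. On a consistent sequence it behaves as follows.

- It predicts $0$ until it errs on a positive instance $a$. Both subtrees are blamed.
- It predicts $1$ until it errs on a negative instance. Neither subtree is blamed, and the weights of the root return to their initial proportions.
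- It predicts $1$ only at $a$, until it errs on a positive instance $b\ne a$. Now $P_2$ computes the target.
- It predicts $1$ until it errs on a negative instance. This throws the switch, and $P_2$ is not blamed.

The constant and the switch now cancel, and $P_2$ outweighs $P_1$. There are no further mistakes. $\square$

**Proof of 2.** This is a standard application of the following bound [FKL+01]. If an $m\times m$ real matrix $E$ has no zero entry, then every matrix with the same signs has rank at least $m\min_{i,j}|E_{ij}|/\|E\|$, where $\|E\|$ is the spectral norm.

For each line, present counterexamples to the master for as long as possible. Its final vote equals the indicator of the line. Adding a small constant of the appropriate sign removes ties. So the sign pattern of point-line incidence is realized by a matrix of rank at most $N+1$.

Let $B$ be the $q^2\times q^2$ incidence matrix, let $J$ be the all-ones matrix, and put $E=B-J/q$. Then $E$ has this sign pattern, and its entries have absolute value at least $1/q$. Each point lies on $q$ lines. Two distinct points lie on one common line, unless they have the same first coordinate, in which case they lie on none. Hence $EE^{\mathsf T}=qI-K$, where $K$ indicates equality of first coordinates. Since $K$ is positive semidefinite, $\|E\|\le\sqrt q$. It follows that $N+1\ge q^2/(q\sqrt q)=\sqrt q$. $\square$

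## 7 Conclusion

We have shown that, with suitable initial weights, voting over fixed functions can replace any deterministic on-line learner at little cost in mistakes. In a network it can do so efficiently. Table 7.1 collects the results.

| Master | Pool | Size | Mistakes | Applies to |
|---|---|---|---|---|
| WMG | functions that may abstain | exponential in the domain size | $d$ | any target with $M_A(f)=d$ |
| WM | binary functions | exponential in the domain size | $O((d+1)\log(d+2)+\eta)$ | the same, with $\eta$ anomalies |
| network | literals and constants | $O(Ms)$ | $2M$ | any circuit learner |
| tree | features and constants | polynomial in $n$ | $4$ | lines over $GF(2^n)$ |

Table 7.1: Summary of results

These are existence results, and their initial weights are carefully tuned. They concern the deterministic masters that update only on mistakes. We have not proved corresponding statements for randomized masters, for updates in every trial, or for infinite domains.

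Two questions seem most immediate. Theorem 2.1 shows that the logarithmic factor of Theorem 4.1 disappears in the noise-free case when pool members may abstain. Is it necessary when they may not? Theorem 6.1 places trees strictly above single masters of comparable size. Can trees of polynomial size learn everything that networks of polynomial size can?

## References

[AL99] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36:147–181, 1999.

[AMSY24] N. Alon, S. Moran, H. Schefler, and A. Yehudayoff. A unified characterization of private learnability via graph theory. In *Conference on Learning Theory*, 2024.

[AS20] E. Abbe and C. Sandon. On the universality of deep learning. In *Advances in Neural Information Processing Systems 33*, 2020.

[BPS09] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

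[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Conference on Learning Theory*, 2023.

[FKL+01] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Foundations of Software Technology and Theoretical Computer Science*, 2001.

[FX15] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44(6):1740–1764, 2015.

[GGKM21] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *Symposium on Theory of Computing*, 2021.

[HLM21] S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *Conference on Learning Theory*, 2021.

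[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994. Numbering follows Technical Report UCSC-CRL-91-28, revised 1992.

[MY26] S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

[Rya18] D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.

[SA90] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

[Zha26] G. Zhang. Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.
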